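# Exact Robustness Margins and Control Synthesis for Local Tracking with Preview in Discrete-time Nonlinear Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible process operation calls for digital controllers that follow many different references, although their corrections reach the plant inexactly. This article determines how much relative input error such tracking can tolerate, and at what convergence rate. The setting is uniform local exponential tracking of a compact, shift-invariant family of references. The controller may preview the reference, and the designer may allocate the uncertain channels to the inputs. The optimal rate over all nonlinear controllers is given by an exact formula. It compares the volume growth of each autonomous quotient of the differential dynamics with the accuracy of the channels that can act on it. For equal error levels, control contraction metrics with finite preview lose nothing against this optimum. For polynomial processes on compact regions defined by polynomial inequalities, they can be found by sum of squares (SOS) programming. The formula generalises the Mahler measure of linear systems. An example shows that the sum of the positive Lyapunov exponents can give the wrong margin.

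**Keywords:** discrete-time nonlinear processes, control contraction metric, differential dissipativity, gain margin, Lyapunov exponents, SOS programming

## 1. Introduction

A plant that responds to changing demand is operated along a family of trajectories. Its feedforward inputs can be computed in advance. Its feedback corrections, however, pass through quantisers, communication links and actuators of uncertain gain. The designer therefore needs to know how large these errors may be before tracking becomes impossible.

Contraction theory [2] studies such families through their differential dynamics, and control contraction metrics make the design convex [3]. Wei, McCloy and Bao [1] developed discrete-time control contraction metrics (DCCMs), a differential dissipativity condition and an SOS synthesis method. Related designs appear in [4, 5]. These conditions are sufficient, so an infeasible program does not show whether the method or the process is at fault. The question is particular to discrete time. Under the stronger conditions of [3], the continuous-time differential feedback has an infinite upside gain margin. In contrast, the system $x_{k+1}=ax_k+(1+\theta_k)u_k$, with unknown $|\theta_k|\le\eta<1$, can be exponentially stabilised only if $\eta|a|<1$.

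For stabilisable linear time-invariant systems with one input, the answer is classical: $|a|$ is replaced by the Mahler measure, the product of the moduli of the unstable eigenvalues [6, 7]. The same number governs the modified Riccati equation of control with packet loss [8]. Multi-input linear results with channel allocation were obtained in [9, 10]. For time-varying systems, positive Lyapunov exponents give necessary conditions [11]. Their largest sum also governs remote estimation of nonlinear systems, where it has been characterised through Riemannian metrics [12]. To our knowledge, no exact condition has been available for nonlinear tracking, even with one input.

This article gives such a condition for local tracking with reference preview. The optimal rate $\rho_*$ satisfies

$$\log\rho_*=\max\frac{\chi-\bar c}{d}.$$

The maximum runs over the autonomous quotients of the differential dynamics along the references, called *modes* below. Here $d$ is the dimension of a mode, $\chi$ is its mean logarithmic volume growth, and $\bar c$ is the mean capacity of the channels that can act on it. The errors may be independent and of unequal size, provided that the designer allocates the channels to the inputs. No allocation is needed for one input or for a common gain error. Neither controllability, invertibility nor constant rank is assumed.

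For equal error levels, we also show that the matrix inequality of [1], taken at the two extreme gains and allowed finite preview, is necessary and sufficient. Certificates that depend on a finite future window have been used for switched systems [13]. The main estimate below resembles the subspace criterion for Brascamp–Lieb inequalities [14].

Section 2 proves the formula. Section 3 derives the equivalent contraction and dissipativity conditions, and Section 4 treats SOS synthesis and implementation. Section 5 gives an example, and Section 6 concludes.

**Notation.** For $M\succeq0$, write $|\xi|_M^2=\xi^\top M\xi$. Singular values are $s_1\ge s_2\ge\cdots$, with $s_{n+1}=0$ for an $n\times n$ matrix. The $d$th exterior power $\Lambda^d\Theta$ has spectral norm $s_1(\Theta)\cdots s_d(\Theta)$. We set $\log0=-\infty$.

## 2. Differential Dynamics based Robustness Analysis

### 2.1. Tracking with Relative Input Errors

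Consider the process

$$x_{k+1}=F(x_k,u_k)=f(x_k)+g(x_k)u_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\tag{1}$$

with $f,g$ continuously differentiable. A *reference* is a solution $\omega=(z_k)_{k\ge0}$, where $z_k=(x_k^*,u_k^*)$. Throughout, $\Omega$ is a nonempty set of references that is compact in the product topology and closed under the shift $\omega\mapsto\omega^+=(z_{k+1})_{k\ge0}$. For example, $\Omega$ may consist of all references in a compact operating region. The differential dynamics along a reference are

$$\delta_{x_{k+1}}=A_k\delta_{x_k}+B_k\delta_{u_k},\qquad A_k=\partial_xF(z_k),\quad B_k=g(x_k^*).\tag{2}$$

Fix error levels $0<\eta_1\le\cdots\le\eta_m\le1$. The controller sends $v_k\in\mathbb R^m$, and the process receives

$$u_k=u_k^*+T_k(I+\Delta_k)v_k,\qquad \Delta_k=\operatorname{diag}(\theta_{1,k},\dots,\theta_{m,k}),\quad|\theta_{i,k}|\le\eta_i.\tag{3}$$

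The errors vary arbitrarily with time. The allocation matrix $T_k\in\mathbb R^{m\times m}$ is chosen by the designer and depends only on $(\omega,k)$. The signal $v_k$ may be any function of the whole reference, the states up to time $k$, and the errors before time $k$.

**Definition 2.1.** A rate $\rho\in(0,1)$ is *achievable* if there are such a controller and constants $C,\varepsilon_0>0$ for which

$$|x_k-x_k^*|+|u_k-u_k^*|\le C\rho^k|x_0-x_0^*|\tag{4}$$

holds for all $k\ge0$, all $\omega\in\Omega$ and all admissible errors, whenever $|x_0-x_0^*|\le\varepsilon_0$.

### 2.2. Modes of the Differential Dynamics

The capacity of the best $r$ channels is $c(r)=-\log(\eta_1\cdots\eta_r)$, with $c(0)=0$. This function is nondecreasing and concave.

**Definition 2.2.** A *mode* of dimension $d\in\{1,\dots,n\}$ along $\omega\in\Omega$ is a sequence of matrices $\Pi_k\in\mathbb R^{d\times n}$ with orthonormal rows such that

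$$\Pi_{k+1}A_k=\bar A_k\Pi_k\tag{5}$$

for some $d\times d$ matrices $\bar A_k$. Put

$$r_k=\operatorname{rank}(\Pi_{k+1}B_k),\qquad\varphi_k=\frac{\log|\det\bar A_k|-c(r_k)}{d}.\tag{6}$$

The mode is *regular* if the time averages of $\log|\det\bar A_k|$ and of $c(r_k)$ have limits $\chi\in[-\infty,\infty)$ and $\bar c$.

Thus $y_k=\Pi_k\delta_{x_k}$ obeys its own equation, $y_{k+1}=\bar A_ky_k+\Pi_{k+1}B_k\delta_{u_k}$. Define

$$\log\rho_*=\sup_{\text{regular modes}}\frac{\chi-\bar c}{d}.\tag{7}$$

A *mode of length $L$* satisfies (5) for $k<L$ only. Let $a_L$ be the supremum of $\sum_{k<L}\varphi_k$ over all modes of length $L$, of any dimension and along any $\omega\in\Omega$.

**Lemma 2.3.** *The supremum in (7) is attained, and $a_L/L\to\log\rho_*$.*

*Proof.* Restricting regular modes to finite lengths gives $\liminf a_L/L\ge\log\rho_*$.

Conversely, choose modes of lengths $L\to\infty$, all of one dimension $d$, whose averages $L^{-1}\sum_{k<L}\varphi_k$ tend to $\bar a=\limsup a_L/L$. Extend each by arbitrary matrices with orthonormal rows. This gives points of the compact space of pairs $(\omega,(\Pi_k)_{k\ge0})$, on which the shift is continuous. On this space define $\bar A_0=\Pi_1A_0\Pi_0^\top$. Since rank is lower semicontinuous, $\varphi_0$ is upper semicontinuous, and it is bounded above.

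The uniform measures on the first $L$ shifts of these points have a weak limit point $\mu$. It is shift invariant, and $\int\varphi_0\,d\mu\ge\bar a$. It is carried by the closed set $\{\Pi_1A_0=\bar A_0\Pi_0\}$, so almost every point is a mode. By Birkhoff's theorem for functions bounded above, almost every such mode is regular, and the mean of $(\chi-\bar c)/d$ equals $\int\varphi_0\,d\mu$. Hence some regular mode has value at least $\bar a$. ∎

### 2.3. A Riccati Recursion

Fix $A$, $B$ and an allocation $T$, and let $b_1,\dots,b_m$ be the columns of $BT$. Set $\eta_0=0$ and $\eta_{m+1}=1$. For $M\succeq0$, define $\mathcal R(M)$ by

$$|\xi|^2_{\mathcal R(M)}=\sum_{j=0}^m(\eta_{j+1}^2-\eta_j^2)\min_{w\in\operatorname{span}(b_1,\dots,b_j)}|A\xi+w|_M^2.\tag{8}$$

Write $M=\Theta^\top\Theta$, where $\Theta$ need not be square. Let $Q_j$ be the orthogonal projector onto $\operatorname{span}(\Theta b_1,\dots,\Theta b_j)$, with $Q_0=0$ and $Q_{m+1}=I$. The $j$th minimum in (8) is $|(I-Q_j)\Theta A\xi|^2$. Summing gives

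$$\mathcal R(M)=(J\Theta A)^\top(J\Theta A),\qquad J=\sum_{j=1}^{m+1}\eta_j(Q_j-Q_{j-1}).\tag{9}$$

We write $\mathcal R_k$ for the map built from $(A_k,B_k,T_k)$.

**Lemma 2.4.**

(a) *For all $\xi$ and $v$, some choice $\theta_i=\pm\eta_i$ gives $|A\xi+BT(I+\Delta)v|_M\ge|\xi|_{\mathcal R(M)}$. If the levels are equal, the signs can be taken equal.*

(b) *If $b_i^\top Mb_j=0$ for $i\ne j$, there is a matrix $K$ such that $|A\xi+BT(I+\Delta)K\xi|_M\le|\xi|_{\mathcal R(M)}$ for all $\xi$ and all admissible $\Delta$.*

(c) *Given a mode and any allocations, set $M_N=\Pi_N^\top\Pi_N$ and $M_k=\mathcal R_k(M_{k+1})$ for $k<N$. Then $\|M_0\|^{1/2}\ge\exp\sum_{k<N}\varphi_k$.*

*Proof.* (a) Let $\sigma_1,\dots,\sigma_m$ be independent random signs with $\mathbb E\sigma_j=\eta_j/\eta_{j+1}$, and put $\theta_i=-\eta_i\sigma_i\cdots\sigma_m$. Then

$$\mathbb E\theta_i=-\eta_i^2,\qquad\mathbb E\theta_i\theta_j=\eta_i^2\quad(i\le j).$$

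The same two moments arise in a second experiment: choose $j\in\{0,\dots,m\}$ with probability $\eta_{j+1}^2-\eta_j^2$, and set $\theta_i=0$ for $i\le j$ and $\theta_i=-1$ for $i>j$. A squared seminorm is quadratic in $\theta$, so

$$\mathbb E|A\xi+BT(I+\Delta)v|_M^2=\sum_{j=0}^m(\eta_{j+1}^2-\eta_j^2)\Big|A\xi+\sum_{i\le j}v_ib_i\Big|_M^2\ge|\xi|_{\mathcal R(M)}^2.$$

Some outcome is at least as large as the mean. For equal levels, $\sigma_j=1$ almost surely for $j<m$.

(b) The vectors $\Theta b_i$ are orthogonal. We can therefore choose $v_i$, linear in $\xi$, with $v_i\Theta b_i=-(Q_i-Q_{i-1})\Theta A\xi$. The image of the next state under $\Theta$ is then

$$(I-Q_m)\Theta A\xi-\sum_{i\le m}\theta_i(Q_i-Q_{i-1})\Theta A\xi,$$

whose norm is at most $|J\Theta A\xi|$.

(c) Suppose $M_{k+1}=\Pi_{k+1}^\top H_{k+1}\Pi_{k+1}$, and take $\Theta=H_{k+1}^{1/2}\Pi_{k+1}$. By (5) and (9), $M_k=\Pi_k^\top H_k\Pi_k$, where

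$$\det H_k=(\det J)^2(\det\bar A_k)^2\det H_{k+1}.$$

Each $Q_j-Q_{j-1}$ with $j\le m$ has rank at most one, and at most $r_k$ of them are nonzero. Thus $\det J\ge e^{-c(r_k)}$. The claim follows from $H_N=I$ and $\|M_0\|\ge(\det H_0)^{1/d}$. ∎

The next result shows that modes are the only obstruction to contraction. Call a backward recursion $M_k=\mathcal R_k(M_{k+1})$ a *sorted run* if each $T_k$ is orthogonal and $T_k^\top B_k^\top M_{k+1}B_kT_k$ is diagonal with nonincreasing entries. This assigns the most accurate channel to the most sensitive input direction. Sorted runs exist from every terminal matrix, and Lemma 2.4(b) applies at each of their steps.

**Proposition 2.5.** *For every $\rho>\rho_*$ there is $N\ge1$ such that every sorted run with $M_N=I$, along every $\omega\in\Omega$, satisfies $\|M_0\|<\rho^{2N}$.*

*Proof.* By Lemma 2.3, choose $L$ and a real number $a$ with $a_L\le La$ and $a+2/L<\log\rho$. Consider sorted runs of length $L$ from arbitrary $M_L\succeq0$. By (9), they have square factors $\Theta_k=J_k\Theta_{k+1}A_k$ with $\|J_k\|\le1$. With $C_A=\max_\Omega\|A_0\|$, it follows that

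$$s_i(\Theta_k)\le C_A\,s_i(\Theta_{k+1})\quad\text{for all }i.\tag{10}$$

*Step 1: a large singular value gap behaves like a mode.* We claim that there is $G>0$ such that, for every run and every $d\le n$,

$$s_{d+1}(\Theta_L)\le e^{-G}s_d(\Theta_L)\quad\Longrightarrow\quad\|\Lambda^d\Theta_0\|\le e^{dLa+1}\|\Lambda^d\Theta_L\|.\tag{11}$$

Otherwise there are a fixed $d$ and a sequence of runs with $s_d(\Theta_L)>0$ and

$$\frac{s_{d+1}(\Theta_L)}{s_d(\Theta_L)}\to0,\qquad\frac{\|\Lambda^d\Theta_0\|}{\|\Lambda^d\Theta_L\|}>e^{dLa+1}.$$

The second quotient is the product of the numbers $s_i(\Theta_k)/s_i(\Theta_{k+1})$ over $i\le d$ and $k<L$. By (10) each of them is bounded above, so each is also bounded away from zero. Using (10) for $i=d+1$, we obtain $s_{d+1}(\Theta_k)/s_d(\Theta_k)\to0$ for every $k\le L$.

Pass to a subsequence along which the references, the matrices $J_k$ and the first $d$ left and right singular vectors of each $\Theta_k$ converge. Let the limiting right vectors be the rows of $\Pi_k$, and let $U_k$ be the span of the limiting left vectors. Denote the corresponding unit wedge products by $\pi_k$ and $\alpha_k$. Because of the gaps,

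$$\Lambda^d\Theta_k/\|\Lambda^d\Theta_k\|\to\alpha_k\pi_k^\top.$$

We may also assume that $\|\Lambda^d\Theta_k\|/\|\Lambda^d\Theta_{k+1}\|\to\lambda_k>0$. In the limit,

$$\lambda_k\alpha_k\pi_k^\top=\big((\Lambda^dJ_k)\alpha_{k+1}\big)\big((\Lambda^dA_k^\top)\pi_{k+1}\big)^\top.$$

Hence $\Pi_{k+1}A_k$ and $\Pi_k$ have the same row space. So $(\Pi_k)$ is a mode of length $L$ along the limiting reference, and

$$\lambda_k=|\det\bar A_k|\,\big|(\Lambda^dJ_k)\alpha_{k+1}\big|.$$

Let $i\le r_k$. Since the limiting matrix $\Pi_{k+1}B_k$ has rank $r_k$, there is $\kappa>0$ such that, far enough along the sequence,

$$|\Theta_{k+1}b_i|=s_i(\Theta_{k+1}B_k)\ge\kappa\,s_d(\Theta_{k+1}).$$

The component of $\Theta_{k+1}b_i$ orthogonal to the first $d$ left singular vectors has norm at most $s_{d+1}(\Theta_{k+1})\|B_k\|$. Along a further subsequence, the normalised vectors $\Theta_{k+1}b_i$, $i\le r_k$, therefore converge to orthonormal vectors in $U_{k+1}$. By (9), these are eigenvectors of the limiting $J_k$ with eigenvalues $\eta_1,\dots,\eta_{r_k}$.

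Complete them to an orthonormal basis of $U_{k+1}$. Hadamard's inequality and $\|J_k\|\le1$ give $|(\Lambda^dJ_k)\alpha_{k+1}|\le e^{-c(r_k)}$. Thus $\prod_{k<L}\lambda_k\le e^{da_L}\le e^{dLa}$. This contradiction proves (11).

*Step 2: a potential that is sensitive only to large gaps.* Write $s_i=s_i(\Theta_L)$ and $s_i'=e^{-La}s_i(\Theta_0)$. By (10) and (11), there is a constant $D\ge1$, independent of the run, such that

$$\prod_{i\le d}s_i'\le e^{t_d}\prod_{i\le d}s_i,\qquad t_d=\begin{cases}1,&s_{d+1}\le e^{-G}s_d,\\D,&\text{otherwise.}\end{cases}$$

Put $t_0=0$, $\varepsilon=1/(D^2+DG)$ and $\Psi(\Theta)=\sum_is_i(\Theta)^\varepsilon$. The partial products of $(s_i')$ are bounded by those of $(s_ie^{t_i-t_{i-1}})$, and hence by those of its decreasing rearrangement. For decreasing nonnegative sequences, such a bound implies the same order between the sums of $\varepsilon$th powers [17, Ch. II]. Using $e^x\le1+x+x^2$ for $|x|\le1$ and summing by parts, we get

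$$e^{-\varepsilon La}\Psi(\Theta_0)\le\sum_is_i^\varepsilon e^{\varepsilon(t_i-t_{i-1})}\le(1+\varepsilon^2D^2)\Psi(\Theta_L)+\varepsilon\sum_{d=1}^nt_d(s_d^\varepsilon-s_{d+1}^\varepsilon).$$

In the last sum, the indices with a large gap contribute at most $s_1^\varepsilon\le\Psi(\Theta_L)$. At every other index, $s_d^\varepsilon-s_{d+1}^\varepsilon\le\varepsilon Gs_d^\varepsilon$, so these contribute at most $\varepsilon DG\Psi(\Theta_L)$. By the choice of $\varepsilon$,

$$\Psi(\Theta_0)\le(1+2\varepsilon)e^{\varepsilon La}\Psi(\Theta_L)\le e^{\varepsilon(La+2)}\Psi(\Theta_L).$$

Apply this to successive blocks of a run of length $N=jL$ with $M_N=I$. It gives $\|M_0\|^{1/2}\le n^{1/\varepsilon}e^{N(a+2/L)}$, which is less than $\rho^N$ for large $j$. ∎

### 2.4. The Optimal Rate and Margin

**Theorem 2.6.** *Consider the process (1) with inputs (3) and reference family $\Omega$, and let $\rho\in(0,1)$. If $\rho$ is achievable, then $\rho\ge\rho_*$. If $\rho>\rho_*$, then $\rho$ is achievable by a controller that is linear in the tracking error and uses a fixed finite preview of the reference.*

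*Proof.* Write $e_k=x_k-x_k^*$. Suppose that (4) holds. Fix a regular mode, its reference and a horizon $N$. Form the matrices $M_k$ of Lemma 2.4(c) with the controller's allocations. Start from $e_0=t\xi$, where $\xi$ is a leading unit eigenvector of $M_0$ and $t>0$ is small. After each $v_k$ is chosen, select the errors by Lemma 2.4(a), applied to $e_k$ and $M_{k+1}$.

By (4), all state and input deviations are $O(t)$, so the linearisation remainders are $o(t)$. Therefore $|e_{k+1}|_{M_{k+1}}\ge|e_k|_{M_k}-o(t)$, and

$$C\rho^Nt\ge|e_N|_{M_N}\ge t\exp\Big(\sum_{k<N}\varphi_k\Big)-o(t).$$

Letting $t\to0$ and then $N\to\infty$ gives $\log\rho\ge(\chi-\bar c)/d$. Hence $\rho\ge\rho_*$.

Now let $\rho_*<\rho_1<\rho$, and take $N$ from Proposition 2.5 for $\rho_1$. For each $\omega$, Lemma 2.4(b) supplies a list $(T_k,K_k)_{k<N}$ such that the ordered product of the matrices $A_k+B_kT_k(I+\Delta_k)K_k$ has norm less than $\rho_1^N$ for all admissible errors. The errors range over a compact set, so the same list works for nearby references. By compactness, finitely many lists cover $\Omega$.

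At times $0,N,2N,\dots$, choose the first list that works for the next $N$ reference values, and apply $v_k=K_ke_k$ during that block. The gains are uniformly bounded, and the remainders are uniformly $o(|e_k|)$. For small initial errors, this gives $|e_{(j+1)N}|\le\rho^N|e_{jN}|$. Within each block, the deviations are bounded by a fixed multiple of $|e_{jN}|$. This proves (4). ∎

Suppose now that all levels equal $\eta\in(0,1)$. Then $\bar c=\bar r\log(1/\eta)$, where $\bar r$ is the time average of $r_k$. Define

$$h=\sup\{\chi/\bar r:\ \text{regular modes with }\chi\ge0\}.\tag{12}$$

The quotient is $+\infty$ when $\bar r=0$, and $h=0$ if there is no such mode. The number $h$ does not depend on $\eta$.

**Corollary 2.7.** *For equal levels $\eta\in(0,1)$, some rate is achievable if and only if $\eta<e^{-h}$. This statement and Theorem 2.6 also hold for the common gain error model $u_k=u_k^*+(1+\theta_k)v_k$, $|\theta_k|\le\eta$.*

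*Proof.* If $\eta<e^{-h}$, every regular mode has $\chi+\bar r\log\eta<0$. Since the supremum in (7) is attained, $\rho_*<1$.

Conversely, let $\rho_*<1$. A mode with $\chi\ge0$ then has $0<\bar r\le d$, and (7) gives $\chi/\bar r\le\log(1/\eta)+\log\rho_*$. Thus $h<\log(1/\eta)$.

For equal levels, the necessity proof uses only common errors. In the sufficiency proof, a common error commutes with $T_k$, which can therefore be absorbed into $v_k$. ∎

### 2.5. Periodic References and Lyapunov Exponents

For steady or cyclic operation, (7) reduces to linear algebra. The proof uses the maximal subobject argument of Harder and Narasimhan [15].

**Proposition 2.8.** *Let $\Omega$ consist of the shifts of one reference of period $p$. Then (7) is attained by a mode whose row spaces have period $p$. Such modes correspond to the nonzero invariant subspaces of $(A_{p-1}\cdots A_0)^\top$.*

*Proof.* If $\rho_*=0$, take $\Pi_k=I$. Otherwise call a mode *optimal* if the averages of $\varphi_k$ tend to $\log\rho_*$, and choose an optimal mode of largest dimension $d$. Its matrices $\bar A_k$ are invertible, so its row spaces satisfy $A_k^\top E_{k+1}=E_k$. The spaces $E_k'=E_{k+p}$ form another optimal mode along the same reference.

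The dimension of $E_k+E_k'$ is nondecreasing. After finitely many periods are discarded, it is constant. The maps $A_k^\top$ are then bijective between the sums and between the intersections. Thus $E+E'$ is a mode, and $E\cap E'$ is a mode or zero. Let $S_N(E)=\sum_{k<N}(\log|\det\bar A_k|-c(r_k))$, with $S_N(0)=0$. We claim that

$$S_N(E+E')+S_N(E\cap E')\ge S_N(E)+S_N(E')-O(1).$$

Extend a basis of $E_0\cap E_0'$ to bases of $E_0$ and $E_0'$, and transport these vectors to time $N$ by the inverse bijections. Their Gram matrix $\Gamma$ satisfies Koteljanskii's inequality for principal minors [18, §7.8],

$$\det\Gamma[I\cup I']\,\det\Gamma[I\cap I']\le\det\Gamma[I]\,\det\Gamma[I'].$$

Each minor is a positive constant times $\prod_{k<N}|\det\bar A_k|^{-2}$ for the corresponding mode. This proves the determinant part of the claim. The capacity part holds because $E\mapsto\dim(B_k^\top E)$ is monotone and submodular, and $c$ is nondecreasing and concave.

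By Lemma 2.3, every mode $Y$ has $S_N(Y)\le N(\dim Y)\log\rho_*+o(N)$. The claim therefore makes $E+E'$ optimal. Maximality of $d$ gives $E'=E$. ∎

At a stabilisable steady state with one input, the constant modes with $\bar r=0$ have $\chi<0$, and all other constant modes have $\bar r=1$. Hence $e^h$ is the Mahler measure, in agreement with [6, 7].

For general families, put $\Phi_N=A_{N-1}\cdots A_0$ and

$$\psi_d=\lim_{N\to\infty}\frac1N\log\max_\Omega\|\Lambda^d\Phi_N\|.$$

The limit exists by submultiplicativity. The next proof uses a dimension count of the kind found in embedding theory [16].

**Proposition 2.9.** *One always has*

$$\log\rho_*\ge\max_{1\le d\le n}\frac{\psi_d-c(\min\{d,m\})}{d}.\tag{13}$$

*Suppose further that $f$ is $C^2$ and that $\Omega$ consists of the orbits of $f$, with $u^*=0$, in a compact set $X$ with $f(X)\subseteq X$. Assume that $Df$ is invertible on $X$, and that $X$ contains at most countably many periodic orbits, each with distinct multipliers. Then equality holds in (13) for Lebesgue almost every polynomial matrix $g$ of degree at most $n^2+n$.*

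*Proof.* For a mode of length $N$, we have $\prod_{k<N}|\det\bar A_k|=\|\Lambda^d(\Pi_N\Phi_N)\|$. Hence $\chi\le\psi_d$ for regular modes. Any $\Pi_N$ extends backwards to a mode of length $N$. Choosing the leading left singular vectors of $\Phi_N$ as its rows, and using $r_k\le\min\{d,m\}$ and Lemma 2.3, gives (13).

For the second statement, fix $d$ and $\ell=n^2+n+1$ times $k_1<\dots<k_\ell$. Consider the open set of pairs $(x,\Pi)\in\mathbb R^n\times\mathbb R^{d\times n}$ for which $\Pi$ has rank $d$, the points $f^{k_j}(x)$ are distinct, and $Df^{k_\ell+1}(x)$ is invertible. Its dimension is less than $\ell$. The map

$$(x,\Pi,g)\mapsto\Big(\Pi\,[Df^{k_j+1}(x)]^{-1}g(f^{k_j}(x))\Big)_{j\le\ell}$$

is a $C^1$ submersion, because polynomials of degree $\ell-1$ interpolate arbitrary values at $\ell$ distinct points. The tuples whose entries are all rank deficient form finitely many manifolds of codimension at least $\ell$. Their preimages have smaller dimension than the space of polynomials $g$, and so project to a null set.

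Remove these countably many null sets. Along an orbit that is not eventually periodic, every mode then has $r_k=\min\{d,m\}$ for all but finitely many $k$. Along eventually periodic orbits, Proposition 2.8 reduces the maximum to periodic modes. There are countably many of these, since a matrix with distinct eigenvalues has finitely many invariant subspaces. Each has $r_k=\min\{d,m\}$ for all $k$ unless $g$ lies in a proper algebraic set. Together with $\chi\le\psi_d$, this proves equality. ∎

In this situation, one typical input has the margin $e^{-H}$, where $H=\max\{0,\psi_1,\dots,\psi_n\}$. This is the largest sum of positive Lyapunov exponents, the quantity that governs remote estimation [12].

## 3. Tractable Contraction and Dissipativity Conditions

In this section and the next, all levels equal $\eta\in(0,1)$. A *finite-preview function* on $\Omega$ is a continuous function of finitely many entries $z_0,\dots,z_N$. We write $A=A_0$, $B=B_0$ and $M^+(\omega)=M(\omega^+)$.

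**Theorem 3.1.** *For $\beta\in(0,1)$, the following are equivalent.*

(i) *$\rho_*^2<1-\beta$.*

(ii) *There are finite-preview matrix functions $W=W^\top$ and $L$ such that, on $\Omega$ and for both signs,*

$$\mathcal L_\pm=\begin{bmatrix}W^+&AW+(1\pm\eta)BL\\(AW+(1\pm\eta)BL)^\top&(1-\beta)W\end{bmatrix}\succ0.\tag{14}$$

(iii) *There are $\beta'\in(\beta,1)$ and finite-preview matrix functions $M\succ0$, $R\succ0$ and $K$ such that, on $\Omega$ and for all $\delta_x,\delta_\nu$,*

$$|(A+BK)\delta_x+B\delta_\nu|_{M^+}^2-(1-\beta')|\delta_x|_M^2\le|\delta_\nu|_R^2-\eta^2|K\delta_x|_R^2.\tag{15}$$

*Proof.* For equal levels, $\mathcal R$ is the same for every invertible allocation. For $P\succeq0$ and $\tau>0$, define

$$R_\tau=B^\top PB+\tau I,\qquad K_\tau=-R_\tau^{-1}B^\top PA,\tag{16}$$

and regularise (8) by

$$|\xi|_{\mathcal R^\tau(P)}^2=\eta^2|A\xi|_P^2+(1-\eta^2)\min_w\big(|A\xi+Bw|_P^2+\tau|w|^2\big).$$

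The map $\mathcal R^\tau$ is continuous in $(A,B,P)$, monotone in $P$, and decreases to $\mathcal R$ as $\tau\downarrow0$. Completing the square gives

$$|A\xi+Bw|_P^2+\tau|w|^2=|A\xi|_P^2-|K_\tau\xi|_{R_\tau}^2+|w-K_\tau\xi|_{R_\tau}^2,$$

and hence

$$|(A+BK_\tau)\xi+B\nu|_P^2\le|\xi|_{\mathcal R^\tau(P)}^2+|\nu|_{R_\tau}^2-\eta^2|K_\tau\xi|_{R_\tau}^2.\tag{17}$$

*(i) implies (ii).* Take $N$ from Proposition 2.5 for $\rho=\sqrt{1-\beta}$. Define finite-preview functions by $P_0=I$ and $P_{j+1}=\mathcal R^\tau(P_j^+)+\tau I$. Infima over $\tau$ and $w$ commute, so as $\tau\downarrow0$ the matrix $P_N$ decreases to the matrix $M_0$ of that proposition. The open sets $\{\omega:\|P_N\|<\rho^{2N}\}$ thus increase and cover $\Omega$. By compactness, we may fix $\tau>0$ with $\|P_N\|<\rho^{2N}$ everywhere.

Let $K_{(j)}$ be the gain (16) for $P=P_j^+$, and put $W_j=\rho^{2j}P_j^{-1}$. Apply (17) with $\nu=\pm\eta K_{(j)}\xi$ and take a Schur complement. This gives

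$$\begin{bmatrix}W_j^+&(A+(1\pm\eta)BK_{(j)})W_{j+1}\\ *&\rho^2W_{j+1}\end{bmatrix}\succ0,$$

where $*$ denotes the transposed block. Sum over $j=0,\dots,N-1$ and use $W_0^+=I\preceq W_N^+$. The result is (14) with $W=\sum_{j=1}^NW_j$ and $L=\sum_{j<N}K_{(j)}W_{j+1}$.

*(ii) implies (iii).* Let $M=W^{-1}$. By a Schur complement and compactness, there is $\beta'\in(\beta,1)$ such that

$$|(A+(1\pm\eta)BLM)\xi|_{M^+}^2<(1-\beta')|\xi|_M^2\qquad(\xi\ne0).$$

Lemma 2.4(a) gives $\mathcal R(M^+)\prec(1-\beta')M$. By the same covering argument, $\mathcal R^\tau(M^+)\prec(1-\beta')M$ on $\Omega$ for some $\tau>0$. Then (17) with $P=M^+$ yields (15).

*(iii) implies (i).* Evaluate $K$ and $R$ on the reference from time $k$ onwards, and use

$$T_k=R^{-1/2},\qquad v_k=R^{1/2}K(x_k-x_k^*).\tag{18}$$

Then $u_k-u_k^*=Ke_k+\nu_k$ with $|\nu_k|_R\le\eta|Ke_k|_R$. By (15),

$$|e_{k+1}|_{M^+}\le\sqrt{1-\beta'}\,|e_k|_M+o(|e_k|)$$

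uniformly on $\Omega$. The metric is uniformly bounded above and below, so every rate in $(\sqrt{1-\beta'},1)$ is achievable. Theorem 2.6 gives $\rho_*^2\le1-\beta'$. ∎

Condition (14) is the DCCM inequality of [1] at the two extreme gains. Condition (15) is exponential differential dissipativity with the reference-dependent supply $(Q,S,R)=(-\eta^2K^\top RK,\,0,\,R)$. Consequently, $e^h$ is the infimum of the weighted differential gains $1/\eta>1$, from input disturbance to control action, that (15) can certify.

The same number gives the threshold for packet loss in the differential dynamics.

**Corollary 3.2.** *In (2), let $\delta_{u_k}$ be replaced by zero with probability $q\in(0,1)$, independently at each step. The controller knows the reference, the state and the past losses. Exponential mean-square stabilisation, uniformly over $\Omega$, is possible if and only if $q<e^{-2h}$.*

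*Proof.* Put $\eta^2=q$. By (8), the least expected value of $|\delta_{x_{k+1}}|_M^2$, given $\delta_{x_k}$, is $|\delta_{x_k}|_{\mathcal R_k(M)}^2$. A uniform bound $\mathbb E|\delta_{x_N}|^2\le C\rho^{2N}|\delta_{x_0}|^2$ and Lemma 2.4(c) therefore imply $\rho\ge\rho_*$.

Conversely, if $\rho_*<1$, use the gain in (15). A loss corresponds to $\delta_\nu=-K\delta_x$ and a delivery to $\delta_\nu=0$, so the expected supply is zero. Corollary 2.7 completes the proof. ∎

## 4. SOS Synthesis and Controller Implementation

### 4.1. A Complete SOS Hierarchy

Let $f$ and $g$ be polynomial. Let $\Omega$ be the set of all references in $Z=\{z:p_1(z)\ge0,\dots,p_l(z)\ge0\}$, assumed nonempty. Here the $p_i$ are polynomials, and $p_1=r_0^2-|z|^2$ is a ball constraint.

For $N\ge1$, seek polynomial matrices $W=W^\top$ and $L$ in $(z_0,\dots,z_{N-1})$ such that

$$\mathcal L_\pm-I=\Sigma_0^\pm+\sum_{j=0}^N\sum_{i=1}^lp_i(z_j)\Sigma_{ij}^\pm+\sum_{j=0}^{N-1}\sum_{i=1}^n\big(x_{j+1}^*-F(z_j)\big)_iY_{ij}^\pm.\tag{19}$$

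The $\Sigma$ are SOS polynomial matrices and the $Y$ are symmetric polynomial matrices, all in $(z_0,\dots,z_N)$. For fixed $N$ and fixed degrees, this is a semidefinite program.

**Proposition 4.1.** *Under these assumptions, and for $\beta\in(0,1)$, program (19) is feasible for some $N$ and some degrees if and only if $\rho_*^2<1-\beta$.*

*Proof.* A solution satisfies (14), which gives necessity. Conversely, take $W,L$ from Theorem 3.1 and approximate them uniformly by polynomials, preserving (14) on $\Omega$.

Let $\Omega_N$ be the compact set of sequences in $Z$ that satisfy the first $N$ state equations. These sets decrease to $\Omega$, so (14) holds on $\Omega_N$ for large $N$. After scaling $(W,L)$, we have $\mathcal L_\pm-I\succ0$ on the compact set of feasible windows $(z_0,\dots,z_N)$.

The theorem of Scherer and Hol [19] states that a symmetric polynomial matrix which is positive definite on a set defined by polynomial inequalities is an SOS matrix plus a combination of those polynomials with SOS matrix coefficients, provided that the quadratic module they generate contains a ball constraint. Here that constraint is $\sum_jp_1(z_j)\ge0$. Writing each state equation as two inequalities gives (19). ∎

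### 4.2. Implementation

For one input or a common gain error, the feedback $v_k=LW^{-1}(x_k-x_k^*)$ can be used directly, because the norm of the next differential state is convex in $\theta_k$. For independent errors, compute $(K,R)$ from (16) with $P=(W^+)^{-1}$ and sufficiently small $\tau$, and apply (18). This covers componentwise logarithmic quantisation with relative error at most $\eta$.

Neither controller has to be redesigned when the reference changes within $\Omega$. If the references are generated by a continuous policy $u^*=\pi(x^*)$, the preview window is determined by $x_k^*$. The metric and gain of Theorem 3.1 are then functions of the current reference state alone.

In general, preview cannot be omitted. Consider $x_1^+=2x_1+x_2u_2$ and $x_2^+=u_1$, with references $x^*=0$, $u_1^*=0$ and arbitrary $u_{2,k}^*=\pm1$. The only modes with $\chi>-\infty$ have $\Pi_k\propto(2,u_{2,k}^*)$, so $h=\log2$. Without preview, the sign $u_{2,k}^*$ can be chosen after $x_k$ is determined, so that $u_{2,k}^*x_{1,k}x_{2,k}\ge0$. For small initial errors, (4) would give $|u_{2,k}-u_{2,k}^*|\le1$. Then $|x_{1,k+1}|\ge2|x_{1,k}|$, which contradicts (4) when $x_{1,0}\ne0$.

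## 5. Illustrative Example

Consider the feedback linearisable single-input process

$$x_{1,k+1}=x_{2,k},\qquad x_{2,k+1}=\tfrac12x_{1,k}^2+\tfrac12(x_{2,k}-2)^2+u_k.\tag{20}$$

It is operated cyclically, with $x^*$ alternating between $(8,b)$ and $(b,8)$. Let $\Omega$ contain these references for all $b\in[1,3]$. Then $B=(0,1)^\top$, and the Jacobians at the two phases satisfy

$$A_{\rm e}=\begin{bmatrix}0&1\\8&b-2\end{bmatrix},\qquad A_{\rm o}=\begin{bmatrix}0&1\\b&6\end{bmatrix},\qquad A_{\rm o}A_{\rm e}=\begin{bmatrix}8&b-2\\48&7b-12\end{bmatrix}.$$

The last matrix has determinant $8b>1$ and trace $7b-4>0$. Its characteristic polynomial takes the value $b+5>0$ at $1$. Both multipliers therefore lie outside the unit circle, and the sum of the positive Lyapunov exponents is $\frac12\log(8b)$. Substituting this sum into the linear theory would predict the margin $24^{-1/2}\approx0.204$ for the family.

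By Proposition 2.8, it suffices to examine periodic modes.

- The two-dimensional mode has $\chi=\frac12\log(8b)$ and $\bar r=1$.
- A one-dimensional mode has $\chi<\frac12\log(8b)$. It has $\bar r=1$ unless $(1,0)$ is a left eigenvector of $A_{\rm o}A_{\rm e}$ or of $A_{\rm e}A_{\rm o}$.
- The first rows of these two matrices are $(8,b-2)$ and $(b,6)$, so the exception occurs only at $b=2$. There $\Pi_k$ alternates between $(1,0)$ and $(0,1)$, with $\chi=\frac12\log8$ and $\bar r=\frac12$.

Hence $h=\log8$. Uniform local exponential tracking of the family is possible exactly when

$$\eta<\tfrac18.$$

The critical packet loss probability for the differential dynamics is $1/64$, whereas the Lyapunov exponents suggest $1/24$. The loss of margin comes from an unstable mode that the input reaches only at every second step. It persists under small $C^2$ perturbations of the nonlinearity in (20), since the derivative with respect to $x_2$ still vanishes at $(8,b)$ for some $b$ near $2$.

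## 6. Conclusion

For uniform local tracking with preview and designer-chosen channel allocation, the optimal rate under relative input errors is determined exactly by the modes of the differential dynamics. For equal error levels, finite-preview contraction metrics and differential dissipativity attain every rate above this optimum. Under the polynomial assumptions of Section 4, SOS programming does so as well.

The formula also bounds the performance of controllers that are global, have no preview, or face independent errors with a fixed allocation. The exact optimum in those three settings is not determined here.

## References

[1] L. Wei, R. McCloy, J. Bao, Contraction analysis and control synthesis for discrete-time nonlinear processes, arXiv:2112.04699 (2021).

[2] W. Lohmiller, J.-J. E. Slotine, On contraction analysis for non-linear systems, Automatica 34 (1998) 683–696.

[3] I. R. Manchester, J.-J. E. Slotine, Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design, IEEE Trans. Automat. Control 62 (2017) 3046–3053.

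[4] P. J. W. Koelewijn, R. Tóth, S. Weiland, Incremental dissipativity based control of discrete-time nonlinear systems via the LPV framework, arXiv:2110.00290 (2021).

[5] J. Köhler, M. A. Müller, F. Allgöwer, A nonlinear model predictive control framework using reference generic terminal ingredients (extended version), arXiv:1909.12765 (2019).

[6] N. Elia, S. K. Mitter, Stabilization of linear systems with limited information, IEEE Trans. Automat. Control 46 (2001) 1384–1400.

[7] M. Fu, L. Xie, The sector bound approach to quantized feedback control, IEEE Trans. Automat. Control 50 (2005) 1698–1711.

[8] L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, S. S. Sastry, Foundations of control and estimation over lossy networks, Proc. IEEE 95 (2007) 163–187.

[9] L. Qiu, G. Gu, W. Chen, Stabilization of networked multi-input systems with channel resource allocation, IEEE Trans. Automat. Control 58 (2013) 554–568.

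[10] W. Chen, S. Wang, L. Qiu, When MIMO control meets MIMO communication: a majorization condition for networked stabilizability, arXiv preprint (2014).

[11] A. Diwadkar, U. Vaidya, Stabilization of linear time varying systems over uncertain channels, Int. J. Robust Nonlinear Control 24 (2014) 1205–1220.

[12] C. Kawan, A. S. Matveev, A. Yu. Pogromsky, Remote state estimation problem: towards the data-rate limit along the avenue of the second Lyapunov method, Automatica 125 (2021) 109467.

[13] R. Essick, J.-W. Lee, G. E. Dullerud, Control of linear switched systems with receding horizon modal information, IEEE Trans. Automat. Control 59 (2014) 2340–2352.

[14] J. Bennett, A. Carbery, M. Christ, T. Tao, The Brascamp–Lieb inequalities: finiteness, structure and extremals, Geom. Funct. Anal. 17 (2008) 1343–1415.

[15] G. Harder, M. S. Narasimhan, On the cohomology groups of moduli spaces of vector bundles on curves, Math. Ann. 212 (1975) 215–248.

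[16] T. Sauer, J. A. Yorke, M. Casdagli, Embedology, J. Stat. Phys. 65 (1991) 579–616.

[17] R. Bhatia, Matrix Analysis, Springer, 1997.

[18] R. A. Horn, C. R. Johnson, Matrix Analysis, 2nd ed., Cambridge University Press, 2013.

[19] C. W. Scherer, C. W. J. Hol, Matrix sum-of-squares relaxations for robust semi-definite programs, Math. Program. 107 (2006) 189–211.
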